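# Convergence and collapse of sampled lattice piecewise affine approximations of nonlinear MPC laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the disjunctive and conjunctive lattice piecewise affine (PWA) approximations, which Xu, Lou, De Schutter and Xiong construct from samples of a linear model predictive control (MPC) law, are studied for laws that are not PWA. Tangent planes take the place of the local affine laws. Both approximations are shown to converge for every continuously differentiable law, and their worst-case error is determined up to a constant factor for every modulus of continuity of the gradient. For Lipschitz gradients it has order $h\ln(1/h)$, where $h$ is the fill distance of the samples. Although the construction thus works for PWA laws and for smooth laws, it can fail for piecewise smooth ones. For simple kinks, and apart from degenerate cases, convergence is characterized by a convex hull condition. Under random sampling the state dimension two is critical: for a saturated quadratic law, the probability that the disjunctive approximation collapses to a constant tends to $0$, $1-e^{-2}$ and $1$ in dimensions $1$, $2$ and at least $3$, respectively. Finally, re-sampling by bisection need not terminate, and a finite correction is given.

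## 1. Introduction

Explicit MPC replaces online optimization by the evaluation of a stored control law. For linear systems with quadratic costs and polyhedral constraints, this law is continuous and PWA [2]. It is therefore a maximum of minima of its own affine pieces [3, 4], and such lattice representations give compact controllers [5, 6].

As enumerating the pieces is expensive, Xu, Lou, De Schutter and Xiong [1] build the lattice expression from samples. Each sample contributes one term, the minimum of all sampled affine functions that lie on or above the law at that sample. No mesh, regions or tuning parameters are needed. The error bounds in [1] and in the application [7] assume that every affine piece has been sampled.

The formula itself needs only values and gradients, so it also applies to nonlinear MPC laws, which are piecewise smooth under standard regularity conditions [8]. Lattice models of nonlinear dynamics have already been assembled from linearizations [9]. However, a curved law has infinitely many tangent planes, and they cannot all be sampled. *For which laws does the sampled formula still converge, and how fast?*

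The closest earlier result is due to Ovchinnikov [10], who proved that the same formula is exact for a $C^1$ function when *every* point of the domain is used. This does not settle the finite case, because a plane enters a term through an inequality that an arbitrarily small displacement of its tangent point can reverse. For strictly convex functions the formula is just the maximum of the tangent planes, a well-understood approximation (see [11]). Lattice controllers for nonlinear systems are also obtained in [12], by first constructing a PWA function on a mesh. To our knowledge, the convergence of the formula of [1] for general nonlinear laws has not been determined.

We obtain its worst-case error for smooth laws (Theorems 1 and 2) and a convergence criterion at kinks (Theorems 3 and 4). The criterion fails for laws as simple as $\min\{|x|^2,1\}$, for which further random sampling makes failure certain in the limit from dimension three onwards (Theorem 5). These results do not conflict with [1], which concerns PWA laws.

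Section 2 recalls the construction. Section 3 treats smooth laws, and Section 4 treats piecewise smooth laws and re-sampling. A saturated law is analyzed in Section 5, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Control laws and sample points

Let $\Omega\subset\mathbb R^n$ be compact and convex, with nonempty interior and diameter $d$. The Euclidean norm is $|\cdot|$ and the supremum norm on $\Omega$ is $\|\cdot\|$. One component of the control law is an $L$-Lipschitz function $f:\Omega\to\mathbb R$.

A point $y$ is *regular* if $f$ is $C^1$ in a neighborhood of $y$ in $\Omega$. We assume that almost every point is regular. The tangent plane at a regular point is
$$T_y(x)=f(y)+\nabla f(y)^T(x-y).$$
The samples $x_1,\dots,x_N$ are distinct regular points, with fill distance $h=\max_{x\in\Omega}\min_i|x-x_i|$. By *random sampling* we mean that $x_1,x_2,\dots$ are independent and uniform in $\Omega$.

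### 2.2 Lattice PWA approximations

Put $u_i=T_{x_i}$ and
$$J_{\ge,i}=\{j\mid u_j(x_i)\ge f(x_i)\},\qquad J_{\le,i}=\{j\mid u_j(x_i)\le f(x_i)\}.$$
The disjunctive and conjunctive approximations of [1] are
$$\hat f_{\rm d}=\max_i\min_{j\in J_{\ge,i}}u_j,\qquad \hat f_{\rm c}=\min_i\max_{j\in J_{\le,i}}u_j. \tag{1}$$
The inner minimum or maximum is the *term* of $x_i$, and its affine functions are its *literals*. Replacing $f$ by $-f$ interchanges the two approximations up to sign, so it suffices to study $\hat f_{\rm d}$.

We call the samples *consistent* if, for every ordered pair $(i,k)$, some $j$ satisfies
$$u_j(x_i)\ge f(x_i),\qquad u_j(x_k)\le f(x_k). \tag{2}$$
This is the condition that re-sampling is meant to enforce in [1]. It holds for a PWA law once all pieces have been sampled. The next lemma is the usual Lipschitz estimate of approximate MPC (cf. [13]).

**Lemma 1.** *For all samples,*
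$$\hat f_{\rm d}\ge f-2Lh,\qquad \hat f_{\rm c}\le f+2Lh,\qquad \hat f_{\rm c}-\hat f_{\rm d}\le 2Lh .$$
*For consistent samples, both approximations are within $2Lh$ of $f$.*

**Proof.** Both terms of $x_i$ equal $f(x_i)$ at $x_i$, so $\hat f_{\rm c}(x_i)\le f(x_i)\le\hat f_{\rm d}(x_i)$. Under (2), these are equalities. All three functions are $L$-Lipschitz, and comparison at a nearest sample gives the claims. ∎

Thus the question is whether a term of $\hat f_{\rm d}$ can overshoot $f$. We study this through chord slopes, as in the proof of Flett's mean value theorem [14].

**Lemma 2.** *Let $a\ne x$ be points of $\Omega$ and $D=|x-a|$. For $0<t\le D$, put*
$$y_t=a+\frac tD(x-a),\qquad q(t)=\frac{f(y_t)-f(a)}t .$$
*If $y_t$ is regular, then*
$$T_{y_t}(a)-f(a)=-t^2q'(t), \tag{3}$$
$$T_{y_t}(x)-f(x)=D\,(q(t)-q(D))+(D-t)\,t\,q'(t). \tag{4}$$

**Proof.** We have $f(y_t)=f(a)+tq(t)$, and the slope of $T_{y_t}$ along the segment is $q(t)+tq'(t)$. Substitution gives both identities. ∎

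## 3. Approximation error for smooth control laws

### 3.1 An upper bound

A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. For every $f\in C^1(\Omega)$ there is a modulus such that
$$|\nabla f(x)-\nabla f(y)|\le\omega(|x-y|),\qquad x,y\in\Omega. \tag{5}$$
Define
$$\omega^*(h)=\min_{h\le r\le d}\Big\{\omega(r)+\omega(h)\ln\frac dr\Big\}.$$
Keeping $r$ fixed shows that $\limsup_{h\to0}\omega^*(h)\le\omega(r)$ for every $r>0$. Hence $\omega^*(h)\to0$.

**Theorem 1.** *If (5) holds, then for all samples*
$$\|\hat f_{\rm d}-f\|\le 2d\,\omega^*(h),\qquad \|\hat f_{\rm c}-f\|\le 2d\,\omega^*(h).$$
*In particular, both approximations converge uniformly for every $C^1$ law as $h\to0$, without re-sampling.*

**Proof.** Fix $x\in\Omega$. If $a$ is a nearest sample, each literal $u_j$ of its term satisfies
$$u_j(x)\ge f(a)+\nabla f(x_j)^T(x-a)\ge f(x)-h\,\omega(d).$$
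By concavity, $h\,\omega(d)\le d\,\omega(h)\le d\,\omega^*(h)$. This bounds $\hat f_{\rm d}-f$ from below.

For the upper bound, let $a$ be any sample and let $r\in[h,d]$. It suffices to find a sample $y$ with
$$T_y(a)\ge f(a),\qquad T_y(x)-f(x)\le D\Big(\omega(r)+2\omega(h)\ln\frac dr\Big), \tag{6}$$
where $D=|x-a|$. If $D\le r$, then $y=a$ will do.

Suppose that $D>r$, and use the notation of Lemma 2. Extending $q$ continuously to $0$, we have
$$|q(r)-q(0)|\le\omega(r),\qquad T_a(x)-f(x)=D\,(q(0)-q(D)).$$
Let $t$ minimize $q(s)+2\omega(h)\ln s$ over $s\in[r,D]$. Comparison with $s=D$ gives
$$q(t)-q(D)\le2\omega(h)\ln(d/r). \tag{7}$$
If $t=r$, then $y=a$ again satisfies (6).

If $t>r$, minimality gives $tq'(t)\le-2\omega(h)$. Let $y$ be a sample within distance $h$ of $y_t$. For every $w$,
$$T_y(w)-T_{y_t}(w)=\big(T_y(y_t)-f(y_t)\big)+(\nabla f(y)-\nabla f(y_t))^T(w-y_t),$$
and the absolute value of this is at most $\omega(h)(h+|w-y_t|)$. Since $t\ge h$, (3) yields
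$$T_y(a)-f(a)\ge2t\,\omega(h)-(h+t)\,\omega(h)\ge0.$$
Likewise, (4) yields
$$T_y(x)-f(x)\le D\,(q(t)-q(D))+h\,\omega(h).$$
Now (6) follows from (7) and $h\,\omega(h)\le D\,\omega(r)$. ∎

### 3.2 Sharpness of the bound

The bound is attained, up to a constant factor, on uniform grids.

**Theorem 2.** *Let $\Omega=[0,1]^n$, and let the samples be $\delta\mathbb Z^n\cap\Omega$ with $1/\delta\in\mathbb N$. For every modulus $\omega$ there is a function $f$ satisfying (5) such that*
$$\|\hat f_{\rm d}-f\|\ge\frac{d\,\omega^*(h)}{48\,n}.$$

**Proof.** By the intermediate value theorem, some $r\in[\delta,1]$ satisfies $\omega(r)=\omega(\delta)(1+\ln(1/r))$. On $[0,1]$, define
$$b(t)=\frac{\omega(\delta)}\delta\operatorname{dist}(t,\delta\mathbb Z),\qquad \Lambda(t)=\omega(\delta)\ln\max\{1,t/r\},$$
$$F(t)=-\int_0^t\Big(\frac56\,b(s)+\frac16\,\Lambda(s)\Big)\,ds .$$
By concavity, a function with values in $[0,\omega(\tau)]$ and Lipschitz constant $\omega(\tau)/\tau$ has modulus of continuity at most $\omega$. This applies to $b$ with $\tau=\delta$ and to $\Lambda$ with $\tau=r$. Hence $f(x)=F(e_1^Tx)$ satisfies (5), where $e_1$ is the first unit vector.

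At a grid value $t>0$,
$$F(t)-tF'(t)=\omega(\delta)\Big(-\frac{5t}{24}+\frac{\max\{t-r,0\}}6\Big)<0 .$$
So no sample with positive first coordinate contributes a literal to the term of the origin. As $F(0)=F'(0)=0$, that term is identically zero. Consequently,
$$\hat f_{\rm d}(e_1)-f(e_1)\ge-F(1)=\omega(\delta)\Big(\frac5{24}+\frac{\ln(1/r)-1+r}6\Big)\ge\frac{\omega(r)}{24}.$$
Finally, $d=\sqrt n$ and $h=\sqrt n\,\delta/2$. Using $\sqrt n\,r$ in the definition of $\omega^*$ gives $\omega^*(h)\le2\sqrt n\,\omega(r)$, which completes the proof. ∎

**Remark 1.** For a $K$-Lipschitz gradient, $\omega^*(h)=Kh(1+\ln(d/h))$. The tangent plane at the nearest sample has error $O(h^2)$, but gives a discontinuous controller. In the worst case, (1) therefore obtains continuity at the cost of one order and a logarithm.

## 4. Approximation of piecewise smooth control laws

### 4.1 Shielded and exposed flanks

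**Definition 1.** A point $z\in\Omega$ is a *ridge point* if $f=\min\{g_1,g_2\}$ near $z$ in $\Omega$, where $g_1,g_2$ are $C^2$, $g_1(z)=g_2(z)$ and $\nabla g_1(z)\ne\nabla g_2(z)$. The functions $g_1,g_2$ are its *flanks*. A *valley point* is defined in the same way with a maximum. The law has *simple kinks* if every point that is not regular is a ridge point or a valley point.

The tangent plane at a sample just on one side of a ridge overshoots on the other side. Whether its term also overshoots depends on the planes that pass through $(z,f(z))$. To describe them, consider sequences of regular points $y_m$ such that $T_{y_m}(z)\to f(z)$ and $\nabla f(y_m)$ converges.

- $\mathcal G^+(z)$ is the set of limits of $\nabla f(y_m)$ along those sequences with $T_{y_m}(z)>f(z)$ for all $m$.
- $\mathcal G^0(z)$ is the set of limits along those sequences that converge to a point other than $z$.

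Either set may be empty. A diagonal argument shows that $\mathcal G^+(z)$ is compact.

**Definition 2.** At a ridge point $z$, the flank $g_1$ is *shielded* if it is affine near $z$ or
$$\nabla g_1(z)\in\operatorname{conv}\big(\{\nabla g_2(z)\}\cup\mathcal G^+(z)\big). \tag{8}$$
It is *exposed* if $z\in\operatorname{int}\Omega$, $\nabla^2g_1(z)\succ0$ and
$$\nabla g_1(z)\notin\overline{\operatorname{conv}}\big(\{\nabla g_2(z)\}\cup\mathcal G^0(z)\big). \tag{9}$$
For $g_2$, the indices are interchanged.

**Lemma 3.** *If $z$ is an interior ridge point and $\nabla^2g_1(z)$ has a negative eigenvalue, then $g_1$ is shielded at $z$.*

**Proof.** The vectors $v$ with $v^T\nabla^2g_1(z)v<0$ form a nonempty open symmetric set. One of them therefore satisfies $\nabla g_1(z)^Tv<\nabla g_2(z)^Tv$. For small $s>0$, we have $f=g_1$ near $y=z+sv$, and
$$T_y(z)-f(z)=-\tfrac12s^2\,v^T\nabla^2g_1(z)v+o(s^2)>0.$$
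Hence $\nabla g_1(z)\in\mathcal G^+(z)$. ∎

### 4.2 Convergence

**Theorem 3.** *Let $f$ have simple kinks, and let $\mathcal X_m$ be sample sets with fill distances $h_m\to0$. Then $\hat f_{\rm d}\to f$ uniformly under either of the following conditions:*

1. *Both flanks are shielded at every ridge point.*
2. *The distance from $\mathcal X_m$ to the set of ridge points, divided by $h_m^2$, tends to infinity.*

**Proof.** Suppose that convergence fails. By Lemma 1, along a subsequence some term overshoots $f$ by a fixed amount. All terms are $L$-Lipschitz and $\Omega$ is compact. Passing to a further subsequence, we obtain $\eta>0$ and samples $a_m\to z$ whose terms $\phi_m$ satisfy
$$\phi_m(x)\ge f(x)+\eta \tag{10}$$
for all $x$ in a fixed open subset of $\Omega$. By Fubini's theorem in polar coordinates, we may fix such an $x\ne z$ so that almost every point of the segment $[z,x]$ is regular.

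No regular point $y$ can satisfy
$$T_y(z)>f(z),\qquad T_y(x)<f(x)+\eta. \tag{11}$$
Otherwise, for large $m$, the sample nearest to $y$ would supply a literal of $\phi_m$ that contradicts (10).

Apply Lemma 2 with $a=z$. The limit $q(0)$ exists because the kinks are simple. Suppose that $q(0)>q(D)$. Choose $0<\eta'<\min\{\eta/D,\,q(0)-q(D)\}$, and let $t_0$ be the last point at which $q=q(D)+\eta'$. On $[t_0,D]$ the function $q$ is Lipschitz, is at most $q(D)+\eta'$, and has a net decrease. Thus $q'(t)<0$ for some $t\in(t_0,D)$ with $y_t$ regular. By (3) and (4), $y_t$ satisfies (11), which is impossible. Hence $q(0)\le q(D)$. In terms of the directional derivative, this reads
$$f(z)+f'(z;x-z)\le f(x). \tag{12}$$

If $z$ is regular or a valley point, the left side of (12) is at least $\limsup T_{a_m}(x)$. This contradicts (10), since $\phi_m\le T_{a_m}$. So $z$ is a ridge point.

Take a subsequence and label the flanks so that $f=g_2$ near every $a_m$. Let $\ell_1,\ell_2$ be the tangent planes of the flanks at $z$. From (10) and (12),
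$$\ell_2(x)\ge f(x)+\eta,\qquad \ell_1(x)\le f(x). \tag{13}$$
In particular, $\Delta=g_1-g_2$ satisfies $\nabla\Delta(z)^T(x-z)\le-\eta$. The segment from $z$ to $x$ therefore enters the region $\{\Delta<0\}$, where $f=g_1$.

*Condition 1.* If $g_1$ is affine near $z$, then $\ell_1$ is sampled for large $m$, and $\ell_1(a_m)\ge f(a_m)$. Hence $\phi_m(x)\le\ell_1(x)\le f(x)$, contradicting (10).

If (8) holds, then $\ell_1$ is a convex combination of $\ell_2$ and planes through $(z,f(z))$ with gradients in $\mathcal G^+(z)$. By (13), one of the latter planes is at most $f(x)$ at $x$. The definition of $\mathcal G^+(z)$ then gives a point satisfying (11), again a contradiction.

*Condition 2.* Put $s_m=\Delta(a_m)$, so that $0\le s_m\to0$. For large $m$, the function $t\mapsto\Delta(a_m+t(x-a_m))$ has derivative at most $-\eta/2$ on a fixed interval $[0,t_1]$. It therefore vanishes at some $t\le2s_m/\eta$, which gives a ridge point within distance $2ds_m/\eta$ of $a_m$. Condition 2 implies $s_m/h_m^2\to\infty$.

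Take $t=2s_m/\eta+Ch_m$ with a sufficiently large constant $C$, and let $b_m$ be a sample nearest to $a_m+t(x-a_m)$. Then $\Delta(b_m)<0$ and $|b_m-a_m|=O(s_m+h_m)$. Taylor's formula for $g_1$ gives
$$T_{b_m}(a_m)-f(a_m)=s_m+O\big((s_m+h_m)^2\big)>0$$
for large $m$. So $T_{b_m}$ is a literal of $\phi_m$. Since $T_{b_m}(x)\to\ell_1(x)\le f(x)$, this contradicts (10). ∎

**Corollary 1.** *If $n=1$ and $f$ has simple kinks, then under random sampling both approximations converge uniformly with probability one.*

**Proof.** There are finitely many kinks. The probability that $x_N$ lies within $N^{-3/2}$ of one is summable in $N$. So is the probability that the fill distance exceeds $N^{-4/5}$, which is $O(N^{4/5}e^{-cN^{1/5}})$ for some $c>0$. By the Borel–Cantelli lemma, Condition 2 holds almost surely for both $f$ and $-f$. ∎

### 4.3 Divergence under random sampling

Condition 2 points to a layer of thickness $h^2$ along the ridge. With the typical spacing $N^{-1/n}$ in place of $h$, this layer contains about $N^{1-2/n}$ samples. The same thickness is familiar from random circumscribed polytopes [15]. In (1), a single isolated sample in the layer can cause an error of fixed size.

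**Theorem 4.** *Suppose that $f$ has an exposed flank at some ridge point. Then there are $x\in\Omega$ and $\eta>0$ such that, under random sampling, the probability*
$$P_N=\mathbb P\big[\hat f_{\rm d}(x)\ge f(x)+\eta\big]$$
*satisfies $\liminf P_N>0$ if $n=2$, and $P_N\to1$ if $n\ge3$.*

**Proof.** Let $g_1$ be exposed at $z$, and put $\Delta=g_1-g_2$.

*Step 1: one sample suffices.* By (9), there are a unit vector $v$ and $\alpha>0$ such that, with $\lambda=\nabla g_1(z)^Tv$,
$$p^Tv\ge\lambda+4\alpha\qquad\text{for all }p\in\{\nabla g_2(z)\}\cup\mathcal G^0(z).$$
Choose $\kappa>0$ and an open ball $U\subset\Omega$ centered at $z$, on which $f=\min\{g_1,g_2\}$ and
$$\nabla^2g_1\succeq2\kappa I,\qquad \nabla g_1^Tv\le\lambda+\alpha,\qquad \nabla g_2^Tv\ge\lambda+3\alpha .$$
By compactness and the definition of $\mathcal G^0(z)$, there is $\gamma>0$ such that every regular $y\notin U$ with $|T_y(z)-f(z)|\le\gamma$ satisfies
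$$\nabla f(y)^Tv\ge\lambda+3\alpha. \tag{14}$$
Choose $0<\tau\le\gamma/(4L)$ with $x=z+\tau v\in U$, and put $\eta=\min\{\alpha\tau,\gamma/2\}$. Then $f(x)\le f(z)+(\lambda+\alpha)\tau$. Let $V\subset U$ be a ball centered at $z$ of radius at most $\eta/(2L)$.

Put $\rho=N^{-1/n}$. Suppose that a sample $a\in V$ satisfies
$$0<\Delta(a)<\kappa\rho^2,\qquad |y-a|\ge\rho\quad\text{for every other sample }y. \tag{15}$$
For a sample $y\in U$ with $\Delta(y)<0$, strong convexity gives
$$T_y(a)\le g_1(a)-\kappa\rho^2<g_2(a)=f(a).$$
Such samples contribute no literal to the term of $a$.

Every literal $T_y$ of that term has $T_y(z)\ge f(z)-2L|a-z|\ge f(z)-\eta$. It follows that each literal satisfies either (14) or $T_y(z)>f(z)+\gamma$. In the first case,
$$T_y(x)\ge f(z)-\eta+(\lambda+3\alpha)\tau\ge f(x)+\eta .$$
In the second case, $T_y(x)\ge f(x)+\gamma-2L\tau\ge f(x)+\eta$. Hence (15) implies $\hat f_{\rm d}(x)\ge f(x)+\eta$.

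*Step 2: such a sample occurs.* Below, $c_1,\dots,c_4$ are positive constants independent of $N$. Since $\nabla\Delta(z)\ne0$, the function $\Delta$ is one coordinate of a local diffeomorphism at $z$. For large $N$, we can therefore place at least $c_1\rho^{1-n}$ disjoint balls $B_l=B(z_l,2\rho)$ in $V$, with $\Delta(z_l)=0$, so that each layer
$$S_l=\{a\in B(z_l,\rho)\mid 0<\Delta(a)<\kappa\rho^2\}$$
has sampling probability $p_l\ge c_2\rho^{n+1}$. Each ball has sampling probability $b=c_3/N$.

Let $E_l$ be the event that $B_l$ contains exactly one sample and that this sample lies in $S_l$. This event implies (15). We have $\mathbb P[E_l]=Np_l(1-b)^{N-1}$ and, for $l\ne k$,
$$\mathbb P[E_l\cap E_k]=N(N-1)p_lp_k(1-2b)^{N-2}\le(1-b)^{-2}\,\mathbb P[E_l]\,\mathbb P[E_k].$$
Let $Z$ count the events $E_l$ that occur. Then $\mathbb EZ\ge c_4N^{1-2/n}$, and the Cauchy–Schwarz inequality gives
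$$P_N\ge\mathbb P[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\Big(\frac1{\mathbb EZ}+\frac1{(1-b)^2}\Big)^{-1}.$$
Both assertions follow. ∎

As $\hat f_{\rm d}-f$ is $2L$-Lipschitz, the error persists on a fixed neighborhood of $x$. Combining Theorems 3 and 4 gives a characterization.

**Corollary 2.** *Let $n\ge2$, and let $f$ have simple kinks with all ridge points interior. Suppose that each flank $g_1$, at each ridge point $z$, is of one of three types:*

- *it is affine near $z$;*
- *its Hessian at $z$ has a negative eigenvalue;*
- *its Hessian at $z$ is positive definite, and $\mathcal G^0(z)\subset\{\nabla g_2(z)\}\cup\mathcal G^+(z)$.*

*Then the following are equivalent:*

1. *Every flank is shielded.*
2. *$\|\hat f_{\rm d}-f\|\to0$ for every sequence of sample sets with $h\to0$.*
3. *$\|\hat f_{\rm d}-f\|\to0$ in probability under random sampling.*

**Proof.** Theorem 3 gives 1 ⇒ 2. The implication 2 ⇒ 3 holds because $h\to0$ almost surely. If a flank is not shielded, it is of the third type by Lemma 3. The hull in (8) is compact and contains the hull in (9), so the flank is exposed. Theorem 4 then rules out 3. ∎

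**Remark 2.** The inclusion in the third type only excludes tangent planes that reach $(z,f(z))$ without nearby ones passing above it. This cannot happen at an interior tangent point $y\ne z$ near which $f$ is $C^2$ with nonsingular Hessian, since $y\mapsto T_y(z)$ has gradient $\nabla^2f(y)(z-y)\ne0$. For $\hat f_{\rm c}$, the results apply to $-f$, so the danger comes from valleys with a concave flank.

### 4.4 Re-sampling

By Lemma 1, consistent samples rule out these failures. The re-sampling procedure of [1, Section 3.3] seeks consistency by bisection. It inserts the midpoint of two consecutive samples $p,p'$ on a segment whenever $T_p-T_{p'}$ has the same sign at both. For a curved law this need not stop.

**Example 1.** Let $f(x)=x|x|$ on $[-1,2]$, with the endpoints as initial samples. For consecutive samples $p=-a$ and $p'=2a$ with $a>0$,
$$T_p(x)-T_{p'}(x)=5a^2-2ax,$$
which is positive at both. Bisection produces the pair $(-a,a/2)$, the mirror image of $(-a/2,a)$. As $f$ is odd, the process repeats forever.

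The samples are inconsistent at every stage. Indeed, (2) for the pair $(-a,2a)$ requires a slope of at most $5a/3$, whereas all sampled slopes are at least $2a$.

The difficulty is that every new sample brings new conditions (2). It disappears if one adds literals without adding terms.

**Lemma 4.** *Fix $\theta>0$. For each pair $(i,k)$ violating (2), let $\ell_{ik}$ be the affine function with gradient parallel to $x_k-x_i$ and*
$$\ell_{ik}(x_i)=f(x_i)+\tfrac\theta2|x_k-x_i|,\qquad \ell_{ik}(x_k)=f(x_k)-\tfrac\theta2|x_k-x_i| .$$
*Add it to the disjunctive term of $x_i$ and to the conjunctive term of $x_k$. Both resulting functions interpolate $f$ at the samples and are within $(2L+\theta)h$ of $f$. If distinct sampled planes never agree at a sample, both functions equal $u_i$ near each $x_i$.*

**Proof.** The disjunctive term of $x_i$ still equals $f(x_i)$ at $x_i$, and it is now at most $f(x_k)$ at every $x_k$. This proves interpolation. All literals are $(L+\theta)$-Lipschitz, which gives the error bound.

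In the absence of ties, every literal other than $u_i$ in the term of $x_i$ exceeds $f(x_i)$ at $x_i$. Every other term contains either $u_i$ or a literal strictly below $f(x_i)$ at $x_i$. Hence the maximum equals $u_i$ near $x_i$. The conjunctive case is symmetric. ∎

The correction solves no further optimization problem, and it changes nothing when the samples are consistent.

## 5. Results for a saturated control law

**Example 2.** Consider the system $x^+=(u-2|x|^2)e_1$ with the constraint $|u|\le1$, horizon one, and cost $|x|^2+u^2+|x^+|^2$. On $\Omega=[-2,2]^n$, the optimal control law is
$$f(x)=\min\{|x|^2,1\}. \tag{16}$$
For $|y|<1$ we have $T_y(x)=|x|^2-|x-y|^2$, and for $|y|>1$ we have $T_y\equiv1$. Thus $\mathcal G^0(z)\subset\{0\}$ on the unit sphere, and the quadratic flank is exposed. In this example, failure means that the approximate controller is saturated everywhere, even at the origin.

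**Theorem 5.** *For the law (16), under random sampling,*
$$\lim_{N\to\infty}\mathbb P\big[\hat f_{\rm d}\equiv1\big]=\begin{cases}0,&n=1,\\ 1-e^{-2},&n=2,\\ 1,&n\ge3.\end{cases}$$
*If $n\ge4$, then also $\hat f_{\rm d}\equiv1$ for every grid $\delta\mathbb Z^n\cap\Omega$ with $0<\delta<1$ and $\delta^{-2}\notin\mathbb Z$.*

**Proof.** Call a sample $a$ *blind* if $|a|>1$ and no sample lies in
$$W(a)=\{y\mid |y|<1,\ |y-a|^2\le|a|^2-1\}.$$
The term of a blind sample is the constant $1$. Once this constant is sampled, it is a literal of every term, so a blind sample forces $\hat f_{\rm d}\equiv1$. Conversely, the term of any other sample contains a literal $T_y$ with $|y|<1$, and $T_y(0)\le0$. Hence $\hat f_{\rm d}\equiv1$ exactly when there is a blind sample.

The case $n=1$ follows from Corollary 1. For $n\ge3$, a sample satisfying (15) with $\kappa=1$ is blind, so Step 2 of the proof of Theorem 4 applies.

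Let $n=2$, and let $Z_N$ be the number of blind samples. The square $\Omega$ has area $16$. Writing $(N)_k=N(N-1)\cdots(N-k+1)$, we have
$$\mathbb E\,(Z_N)_k=\frac{(N)_k}{16^k}\int\Big(1-\frac1{16}\operatorname{area}\bigcup_{i=1}^kW(a_i)\Big)^{N-k}da_1\cdots da_k ,$$
where each $a_i$ ranges over $\Omega\cap\{|a|>1\}$.

Use the coordinates $s=|a|^2-1\in(0,7]$ and the polar angle $\varphi$, so that $da=\frac12\,ds\,d\varphi$. The area $w(s)$ of $W(a)$ is continuous and positive. The set $W(a)$ is cut from a disc of radius $\sqrt s$ whose center is at distance $O(s)$ from the unit circle, so $w(s)/s\to\pi/2$ as $s\to0$. In particular, $w(s)\ge cs$ on $(0,7]$ for some $c>0$.

Substitute $s_i=\sigma_i/N$. For fixed $\sigma_i$ and distinct angles, the sets $W(a_i)$ are disjoint when $N$ is large. For $N\ge2k$, the integrand is at most $\exp(-c\sum_i\sigma_i/(32k))$. Dominated convergence gives
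$$\mathbb E\,(Z_N)_k\to\Big(\frac\pi{16}\int_0^\infty e^{-\pi\sigma/32}\,d\sigma\Big)^k=2^k .$$
By the method of moments, $Z_N$ converges in distribution to a Poisson variable with mean $2$. Hence $\mathbb P[Z_N>0]\to1-e^{-2}$.

Finally, consider the grid. The condition $\delta^{-2}\notin\mathbb Z$ ensures that no grid point lies on the unit sphere. By Lagrange's four-square theorem, there is $m\in\mathbb Z^n$ with $|m|^2=\lceil\delta^{-2}\rceil$. The point $a=\delta m$ satisfies $0<|a|^2-1<\delta^2$ and lies in $\Omega$. All other grid points are at distance at least $\delta$ from $a$, so $a$ is blind. ∎

**Remark 3.** When all affine pieces of a PWA law are sampled, $\max(\hat f_{\rm c}-\hat f_{\rm d})$ bounds the error [1]. It does not do so here: by Lemma 1 it is at most $2Lh$, while the error of a collapsed approximation is $1$. A check of (2) does detect the collapse, and Lemma 4 removes it.

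## 6. Conclusions and future work

The sampled lattice approximations converge for every $C^1$ law, with worst-case error of order $\omega^*(h)$. At a simple kink, convergence depends on the curvature of the flanks and on the tangent planes passing through the kink. From dimension three onwards, a single exposed flank causes an error of fixed size with probability tending to one. For simple kinks, it is enough to keep the samples much farther than $h^2$ from the kinks. In general, the correction of Lemma 4 restores convergence.

The characterization does not cover junctions of three or more pieces, or the degenerate flanks excluded in Corollary 2. We also leave open whether some other re-sampling rule always terminates: for a $C^1$ function of several variables, is every finite set of samples contained in a finite consistent one?

## References

[1] J. Xu, Y. Lou, B. De Schutter, Z. Xiong. Error-free approximation of explicit linear MPC through lattice piecewise affine expression. arXiv:2110.00201; *IEEE Trans. Automat. Control* 70 (2025), 1745–1760. Section numbers refer to the preprint.

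[2] A. Bemporad, M. Morari, V. Dua, E. N. Pistikopoulos. The explicit linear quadratic regulator for constrained systems. *Automatica* 38 (2002).

[3] J. M. Tarela, M. V. Martínez. Region configurations for realizability of lattice piecewise-linear models. *Math. Comput. Modelling* 30 (1999).

[4] S. Ovchinnikov. Max-min representation of piecewise linear functions. *Beiträge Algebra Geom.* 43 (2002), 297–302.

[5] C. Wen, X. Ma, B. E. Ydstie. Analytical expression of explicit MPC solution via lattice piecewise-affine function. *Automatica* 45 (2009).

[6] J. Xu, T. J. J. van den Boom, B. De Schutter, S. Wang. Irredundant lattice representations of continuous piecewise affine functions. *Automatica* 70 (2016).

[7] Z. Xu, J. Xu, A.-G. Wu, S. Wang. Lattice piecewise affine approximation of explicit model predictive control with application to satellite attitude control. arXiv:2403.13601.

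[8] D. Ralph, S. Dempe. Directional derivatives of the solution of a parametric nonlinear program. *Math. Programming* 70 (1995).

[9] K. Wang, K. Zhang, Y. Huang, J. Xu. Lattice piecewise affine approximation of explicit nonlinear model predictive control with application to trajectory tracking of mobile robot. Preprint, 2023.

[10] S. Ovchinnikov. Boolean representation of manifolds and functions. arXiv:math/0102007.

[11] S. Gaubert, W. McEneaney, Z. Qu. Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. arXiv:1109.5241.

[12] J. Ferlez, X. Sun, Y. Shoukry. Two-level lattice neural network architectures for control of nonlinear systems. arXiv:2004.09628.

[13] M. Canale, L. Fagiano, M. Milanese. Efficient model predictive control for nonlinear systems via function approximation techniques. *IEEE Trans. Automat. Control* 55 (2010).

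[14] T. M. Flett. A mean value theorem. *Math. Gazette* 42 (1958).

[15] K. Böröczky Jr., M. Reitzner. Approximation of smooth convex bodies by random circumscribed polytopes. *Ann. Appl. Probab.* 14 (2004).
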